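\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{\textbf{Privacy tests for products of extendible states\\ and for joinable states}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh, Horodecki, Philip, and Wilde showed that a $k$-extendible state passes a privacy test for a $d$-valued key with probability at most $\frac1d+\frac1k-\frac1{dk}$. This bound stays above $1/k$ however long the key is. We study the maximum passing probability after one-way LOCC is applied to a product of $n$ $k$-extendible states, each with a receiver of dimension at most $q$. For $n\le k+1$, we prove that the maximum is exactly $1/d$ times the sum of the $d$ largest eigenvalues of the $n$th tensor power of the $q\times q$ matrix $\operatorname{diag}(1,\frac1k,\ldots,\frac1k)$. The earlier theorem is the case $n=1$, and for every $n\ge k+2$ the formula fails for some $q$ and $d$. For fixed $k$, $q$, $t$ and $n^{t-1}\ll d\ll n^t$, the maximum tends to $k^{-t}$ if $t\le k-1$, and we determine it asymptotically up to a universal factor if $t\ge k\ge3$. For fixed $k\ge3$ and $q$, its decay exponent at key rate $R$ is $(1+o(1))R\log_2(k-1)/\log_2(1/R)$ as $R\to0$. The upper bounds also cover entangled inputs to $k$-extendible channels, and they give new limits on one-way key distillation. We also answer a question of the same authors by showing that joinable states obey the same trade-off for privacy tests as for fidelities with the maximally entangled state.
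\end{abstract}

\tableofcontents

\section{Introduction}

If Bob's correlations with Alice can be shared among several receivers, then messages sent from Alice to Bob cannot turn those correlations into a good secret key. The first half of this statement is formalized by $k$-extendibility~\cite{DPS04}, and the second by the privacy test~\cite{HHHLO08,WTB17}, a measurement that accepts a given private state~\cite{HHHO09} with certainty. Singh, Horodecki, Philip, and Wilde~\cite[Theorem~1]{SHPW25} made the statement quantitative. A $k$-extendible state passes a privacy test with $d$ key values with probability at most
\begin{equation}\label{eq:source}
\frac1d+\frac1k-\frac1{dk}.
\end{equation}
The same number limits its fidelity with a maximally entangled state~\cite{KDWW21}.

The bound~\eqref{eq:source} is optimal if $k$-extendibility is all that is known about the state. However, it exceeds $1/k$ for every $d$, and so the key bounds derived from it apply only while a certain divergence is less than $\log_2k$. A protocol normally starts from many small systems, each of which is extendible separately, and~\eqref{eq:source} makes no use of this. We therefore ask:
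\begin{quote}
\textit{Starting from $n$ $k$-extendible states whose receivers have dimension at most $q$, how likely can a one-way protocol be to pass a privacy test with $d$ key values?}
\end{quote}
We write $M_k(n,q,d)$ for the answer. We compute it exactly for $n\le k+1$, and we find its behavior in several regimes of large $n$.

\subsection{Secret key from many extendible systems}

The closest earlier results concern two-extendibility. Kondra, Brinster, Kampermann, Bru\ss, and Wyderka~\cite{KBKBW26} proved an exponential strong converse for quantum communication over antidegradable channels. They place a copy of the decoder on every selection of outputs of the extended channel, bound the overlap of two placements by the dimension they share, and average the overlaps with signed weights. Wilde~\cite{Wil26} proved the overlap bound for privacy tests and obtained the corresponding converse for private communication. We take this strategy and the overlap bound from these two papers.

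The estimate in~\cite[Proposition~2]{KBKBW26} becomes nontrivial only when $\log d$ is at least of order $\sqrt n$, and at a small rate $R$ it gives an exponent of order $R^2/\log^2(1/R)$. Under the stronger hypothesis $k\ge3$, our bounds improve on~\eqref{eq:source} already for $d$ polynomial in $n$. They also give the true worst-case exponent to leading order in small $R$, including its constant.

Exponential strong converses for the private capacity of all finite-dimensional channels appear in~\cite{BT26,CHT26}, and~\cite{CHT26} expresses the exponent through a regularized R\'enyi quantity. Those results do not evaluate $M_k(n,q,d)$. A fractional version of extendibility is used in~\cite{AS26,CAS26} to constrain codes for erasure channels.

Our choice of weights is guided by extremal combinatorics. Placements of the decoder are labeled by strings in $\{1,\ldots,k\}^n$, and for a long key two placements are almost incompatible unless they agree in several positions. Families of strings that pairwise agree in $t$ positions are the subject of theorems of Erd\H os--Ko--Rado type~\cite{AK98,FT99,Fil16}. One of our two polynomial inequalities is a version of the eigenvalue estimate in Friedgut's spectral proof of such a theorem~\cite{Fri08}. The other comes from a contour integral.

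\subsection{Secret key in joinable states}

The authors of~\cite{SHPW25} asked which probabilities of passing privacy tests can be achieved together by different marginals of one joint state. They suggested that the answer might be the same as for fidelities with the maximally entangled state, whose trade-off is known from asymmetric cloning~\cite{KKR09,NPR23}. We prove that this is so, for every pattern of tested pairs.

\subsection{Summary of results}

Let $|s|$ be the number of nonzero entries of a string $s\in\{0,\ldots,q-1\}^n$, and set
\begin{equation}\label{eq:Lambda}
\Lambda_k(n,q,d)\coloneqq\frac1d\max_{\substack{\mathcal S\subseteq\{0,\ldots,q-1\}^n\\|\mathcal S|\le d}}\ \sum_{s\in\mathcal S}k^{-|s|}.
\end{equation}
For $n=1$ and $q\ge d$, this is~\eqref{eq:source}. Theorem~\ref{thm:upper} gives explicit upper bounds on the passing probability, and Proposition~\ref{prop:codes} gives codes. From them we obtain the following.
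\begin{itemize}
\item \textbf{(Theorem~\ref{thm:exact})} The equality $M_k(n,q,d)=\Lambda_k(n,q,d)$ holds for all $q$ and $d$ if and only if $n\le k+1$. For every $n$, the maximum lies between $\Lambda_k(n,q,d)$ and $\Lambda_k(n,q+2,d)$, provided that $d\le\sum_{j<k}\binom nj(q+1)^j$.
\item \textbf{(Theorem~\ref{thm:many})} Fix $k$ and $q$. For fixed $t$ and $n^{t-1}\ll d\ll n^t$, the maximum tends to $k^{-t}$ if $t\le k-1$, and is of order $(k-1)^{-t}\sqrt{k/t}$ if $t\ge k\ge3$. For $k\ge3$, we find its logarithm to leading order for all superpolynomial $d$ of vanishing rate.
\item \textbf{(Corollaries~\ref{cor:key}--\ref{cor:channel})} For $k\ge3$, we bound the one-way distillable key and the forward-assisted private capacity without requiring a divergence to be less than $\log_2k$.
\end{itemize}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} treats products of extendible states, and Section~\ref{sec:join} treats joinable states (Theorem~\ref{thm:join}). Sections~\ref{sec:key} and~\ref{sec:channel} give the applications, and Section~\ref{sec:examples} gives two examples. The polynomial inequalities are proved in the appendices.

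\section{Background}\label{sec:background}

\subsection{Quantum states and channels}

All systems are finite dimensional, and $|A|$ is the dimension of $A$. We write $[n]=\{1,\ldots,n\}$ and $B_{[n]}=B_1\cdots B_n$. Throughout, $k,q\ge2$ and $n,d,t\ge1$ are integers, and sums over $j<t$ start at $j=0$. The projection onto $|\Phi^d\rangle=d^{-1/2}\sum_{a=0}^{d-1}|aa\rangle$ is denoted by $\Phi^d$.

A one-way LOCC channel has the form $\mathcal L=\sum_y\mathcal E^y\otimes\mathcal F^y$, where $\{\mathcal E^y\}_y$ is an instrument of Alice and each $\mathcal F^y$ is a channel of Bob. For $\varepsilon\in[0,1)$, the hypothesis-testing relative entropy is
\[
D_H^\varepsilon(\rho\Vert\sigma)\coloneqq-\log_2\min\{\Tr[T\sigma]:0\le T\le I,\ \Tr[T\rho]\ge1-\varepsilon\}.
\]

\subsection{Private states and privacy tests}

Alice holds a key $K$ and a shield $K'$, and Bob holds a key $L$ and a shield $L'$, with $|K|=|L|=d$. Given unitaries $U^a_{K'L'}$, let $V=\sum_a|a\rangle\langle a|_K\otimes I_L\otimes U^a_{K'L'}$. A state $V(\Phi^d_{KL}\otimes\tau_{K'L'})V^\dagger$ is called private, and its privacy test is the projection
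\begin{equation}
\Pi=V(\Phi^d_{KL}\otimes I_{K'L'})V^\dagger.
\end{equation}
If a state has squared fidelity at least $1-\varepsilon$ with the private state, it passes the test with probability at least $1-\varepsilon$~\cite[Lemma~9]{WTB17}. The quantity $K^{\varepsilon,\to}(\rho)$ is the supremum of $\log_2d$ over all $d$ for which this fidelity can be reached from $\rho$ by one-way LOCC.

A \emph{decoded test} on $KK'B$ is an operator $T=(\id\otimes\mathcal F^\dagger)(\Pi)$, where $\mathcal F_{B\to LL'}$ is a channel. It satisfies $0\le T\le I$.

\subsection{\texorpdfstring{$k$}{k}-Extendibility}

A state $\sigma_{AB}$ is $k$-extendible if it is the marginal of a state on $A$ and $k$ copies of $B$ that is invariant under permutations of the copies. A channel is $k$-extendible if it is the marginal of a channel with $k$ permutation-invariant outputs. We define
\begin{equation}
M_k(n,q,d)\coloneqq\sup\Tr\!\left[\Pi\,\mathcal L\!\left(\sigma^1_{A_1B_1}\otimes\cdots\otimes\sigma^n_{A_nB_n}\right)\right].
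\end{equation}
The supremum is over $k$-extendible states $\sigma^i$ with $|B_i|\le q$, one-way LOCC channels $\mathcal L$, and privacy tests $\Pi$ with $d$ key values. The dimensions of the $A_i$ and of the shields are unrestricted.

\section{Privacy test for products of \texorpdfstring{$k$}{k}-extendible states}\label{sec:main}

We first prove upper bounds for a class of states that contains all products of $k$-extendible states. We then construct codes that use copies of one fixed state, and compare the two.

\subsection{Upper bounds}

\begin{definition}
A state $\omega_{AB_{[n]}}$ is \emph{sitewise $k$-extendible} if there is a state on $A$ and systems $B_{i,a}\cong B_i$, for $i\in[n]$ and $a\in[k]$, whose marginal on $AB_{1,x_1}\cdots B_{n,x_n}$ equals $\omega$ for every $x\in[k]^n$.
\end{definition}

A product of $k$-extendible states has this property. So does the output of $n$ parallel $k$-extendible channels on any input, with $A$ as the reference system. The property is preserved when a completely positive map is applied to $A$ and the result is normalized.

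The next lemma is the overlap bound of~\cite{KBKBW26} and~\cite[Lemma~3.2]{Wil26}. We include a proof of the form that we need.

\begin{lemma}\label{lem:overlap}
Let $T_1$ on $KK'CB_1$ and $T_2$ on $KK'CB_2$ be decoded tests with $d$ key values, whose decoders act on $CB_1$ and $CB_2$. For every vector $|\psi\rangle$ on these and possibly further systems,
\begin{equation}
|\langle\psi|T_1T_2|\psi\rangle|\le\frac{|C|}{d}\sqrt{\langle\psi|T_1|\psi\rangle\langle\psi|T_2|\psi\rangle}.
\end{equation}
\end{lemma}

\begin{proof}
First let $\Pi_i$ be a privacy test on $KK'L_iL_i'$, for $i=1,2$. The range of $\Pi_i$ lies in the subspace where $K$ and $L_i$ have equal values. Hence $\Pi_1\Pi_2=\Pi_1Q\Pi_2$, where $Q=\sum_a|aaa\rangle\langle aaa|_{KL_1L_2}$. The projection $Q$ commutes with both twisting unitaries, and $\langle\Phi^d|_{KL_i}Q|\Phi^d\rangle_{KL_i}=I/d$. Thus $\Pi_iQ\Pi_i=\Pi_i/d$, and
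\begin{equation}\label{eq:disjoint}
\|\Pi_1\Pi_2\|\le\|\Pi_1Q\|\,\|Q\Pi_2\|=1/d.
\end{equation}

Next suppose that $C$ is trivial. Let $W_i$ be an isometric extension of the $i$th decoder, with its environment included in $L_i'$, and put $W=W_1\otimes W_2$. Then $T_i=W^\dagger\Pi_iW$ and $T_1T_2=W^\dagger\Pi_1\Pi_2W$. By~\eqref{eq:disjoint}, all vectors $\xi,\eta$ satisfy
\begin{equation}\label{eq:two-vectors}
|\langle\xi|T_1T_2|\eta\rangle|\le\frac1d\|\Pi_1W\xi\|\,\|\Pi_2W\eta\|=\frac1d\sqrt{\langle\xi|T_1|\xi\rangle\langle\eta|T_2|\eta\rangle}.
\end{equation}

In general, take two copies $C_1,C_2$ of $C$. Let $T_i'$ and $\psi_i$ be $T_i$ and $\psi$ with $C$ renamed $C_i$. For a basis vector $|c\rangle$, put $\xi_c=\psi_1\otimes|c\rangle_{C_2}$ and $\eta_c=|c\rangle_{C_1}\otimes\psi_2$. Then
\[
\langle\xi_c|T_1'T_2'|\eta_c\rangle=\langle\psi|T_1\,|c\rangle\langle c|_C\,T_2|\psi\rangle.
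\]
Apply~\eqref{eq:two-vectors} to the left side and sum over $c$.
\end{proof}

We now collect the overlaps of all placements of a test in one polynomial.

\begin{proposition}\label{prop:poly}
Let $\omega_{KK'B_{[n]}}$ be sitewise $k$-extendible with $|B_i|\le q$, let $T$ be a decoded test with $d$ key values, and let $p=\Tr[T\omega]$. There are real numbers $f(S)$, for $S\subseteq[n]$, such that
\begin{equation}\label{eq:f}
|f(S)|\le p\,q^{|S|}/d
\end{equation}
and
\begin{equation}\label{eq:G}
G(\theta)\coloneqq\sum_{S\subseteq[n]}\theta^{|S|}(1-\theta)^{n-|S|}f(S)=\sum_{m=0}^na_mz^m,\qquad z\coloneqq\frac{k\theta-1}{k-1},
\end{equation}
where
\begin{equation}\label{eq:a}
a_m\ge0,\qquad a_0\ge p^2,\qquad\sum_ma_m\le p.
\end{equation}
The coefficient $G_j$ of $\theta^j$ in $G$ satisfies
\begin{equation}\label{eq:Gj}
|G_j|\le\frac pd\binom nj(q+1)^j.
\end{equation}
\end{proposition}

\begin{proof}
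Let $|\psi\rangle$ purify a sitewise extension of $\omega$. For $x\in[k]^n$, let $T_x$ be $T$ acting on $KK'B_{1,x_1}\cdots B_{n,x_n}$, and put $|v_x\rangle=T_x|\psi\rangle$. Then $\langle\psi|v_x\rangle=p$, and $\|v_x\|^2\le p$ because $T_x^2\le T_x$.

Let $f(S)$ be the average of $\langle v_x|v_y\rangle$ over the $k^n(k-1)^{n-|S|}$ pairs $(x,y)$ that agree exactly on $S$. It is real because this set of pairs is symmetric. The two placements share a system of dimension at most $q^{|S|}$, so Lemma~\ref{lem:overlap} gives~\eqref{eq:f}.

Let $N_\theta$ be the $k\times k$ matrix with diagonal entries $\theta$ and other entries $(1-\theta)/(k-1)$. With $|v\rangle=\sum_x|x\rangle|v_x\rangle$, we have
\[
G(\theta)=k^{-n}\langle v|N_\theta^{\otimes n}\otimes I|v\rangle.
\]
Also $N_\theta=J+z(I-J)$, where $J$ is the projection with all entries $1/k$. The coefficient of $z^m$ in $N_\theta^{\otimes n}$ is a sum of projections, so $a_m\ge0$. Setting $z=1$ gives $\sum_ma_m=k^{-n}\sum_x\|v_x\|^2\le p$. Setting $z=0$ gives $a_0=\|k^{-n}\sum_xv_x\|^2$, which is at least $p^2$ because this vector has inner product $p$ with $\psi$.

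Finally, $G_j=\sum_{|S'|=j}\sum_{S\subseteq S'}(-1)^{j-|S|}f(S)$, so~\eqref{eq:Gj} follows from~\eqref{eq:f}.
\end{proof}

When $d$ is large, the first few coefficients $G_j$ are small. The next lemma turns this into a bound on $a_0$.

\begin{lemma}\label{lem:poly}
Let $\sum_jG_j\theta^j=\sum_{m=0}^na_mz^m$, with $z$ as in~\eqref{eq:G} and all $a_m\ge0$. If $t\le k-1$ or $t\ge n-1$, then
\begin{equation}\label{eq:spectral}
a_0\le k^{-t}\sum_ma_m+\sum_{j<t}(k^{-j}-k^{-t})G_j.
\end{equation}
If $k\ge3$, then for every $t$,
\begin{equation}\label{eq:contour}
a_0\le\frac{\min\{3/2,\,16\sqrt{k/t}\}}{(k-1)^t}\sum_ma_m+\frac32\sum_{j<t}k^{-j}|G_j|.
\end{equation}
\end{lemma}

\begin{proof}
See Appendices~\ref{app:spectral} and~\ref{app:contour}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\omega_{AB_{[n]}}$ be sitewise $k$-extendible with $|B_i|\le q$. Let $\mathcal L$ be a one-way LOCC channel, let $\Pi$ be a privacy test with $d$ key values, and put $p=\Tr[\Pi\mathcal L(\omega)]$.
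\begin{enumerate}
\item If $t\le k-1$, then
\begin{equation}\label{eq:U1}
p\le k^{-t}+\frac1d\sum_{j<t}(k^{-j}-k^{-t})\binom nj(q+1)^j.
\end{equation}
\item If $t\le n\le k+1$, then
\begin{equation}\label{eq:U2}
p\le k^{-t}+\frac1d\sum_{j<t}(k^{-j}-k^{-t})\binom nj(q-1)^j.
\end{equation}
\item If $k\ge3$, then for every $t$,
\begin{equation}\label{eq:U3}
p\le\frac{\min\{3/2,\,16\sqrt{k/t}\}}{(k-1)^t}+\frac3{2d}\sum_{j<t}\binom nj\left(\frac{q+1}k\right)^j.
\end{equation}
\item In all cases,
\begin{equation}\label{eq:U4}
p\le\frac1d\left(1+\frac{q-1}k\right)^n.
\end{equation}
\end{enumerate}
In particular, $M_k(n,q,d)$ obeys the same bounds.
\end{theorem}

\begin{proof}
Conditioned on an outcome of Alice's instrument, the state is sitewise $k$-extendible, and Bob's channel together with $\Pi$ forms a decoded test. Since $p$ is an average over outcomes, it suffices to treat the setting of Proposition~\ref{prop:poly}, with $p>0$.

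Substituting~\eqref{eq:a} and~\eqref{eq:Gj} into Lemma~\ref{lem:poly} and dividing by $p$ gives~\eqref{eq:U1} and~\eqref{eq:U3}. For~\eqref{eq:U4}, use $p^2\le a_0=G(1/k)$ and apply~\eqref{eq:f} to each term of~\eqref{eq:G}.

Now let $t\le n\le k+1$. Either $t\ge n-1$ or $t\le n-2\le k-1$, so~\eqref{eq:spectral} applies. By~\eqref{eq:G},
\begin{equation}\label{eq:c}
\sum_{j<t}(k^{-j}-k^{-t})G_j=\sum_{|S|<t}c_{|S|}f(S),
\end{equation}
where
\begin{align*}
c_i&=\sum_{l=0}^{t-i-1}(-1)^l\binom{n-i}l\left(k^{-i-l}-k^{-t}\right)\\
&=\frac{k-1}{k^{i+1}}\sum_{h=0}^{t-i-1}\binom{n-i-1}h\left(-\frac1k\right)^h.
\end{align*}
The second equality uses $k^{-i-l}-k^{-t}=(k-1)\sum_{h=l}^{t-i-1}k^{-i-h-1}$ and the identity
\begin{equation}\label{eq:alt}
\sum_{l=0}^h(-1)^l\binom Nl=(-1)^h\binom{N-1}h\qquad(N\ge1).
\end{equation}
In the sum over $h$, the modulus of term $h\ge1$ is that of the preceding term multiplied by $(n-i-h)/(hk)\le(n-1)/k\le1$. The signs alternate and the first term is positive, so $c_i\ge0$.

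We may therefore bound~\eqref{eq:c} from above by replacing each $f(S)$ with $pq^{|S|}/d$. This replacement turns $G$ into $\frac pd(1+(q-1)\theta)^n$, and so turns $G_j$ into $\frac pd\binom nj(q-1)^j$. Combining this with~\eqref{eq:spectral} and~\eqref{eq:a}, and dividing by $p$, proves~\eqref{eq:U2}.
\end{proof}

For $t=1$, the right side of~\eqref{eq:U1} is exactly~\eqref{eq:source}.

\subsection{Codes}

Let $\mathcal C$ be the channel whose input is the symmetric subspace of $(\mathbb C^q)^{\otimes k}$ and which discards all tensor factors except the first. It is $k$-extendible and has output dimension $q$. Its Choi state $\chi$ is therefore $k$-extendible as well.

\begin{proposition}\label{prop:codes}
One-way LOCC applied to $\chi^{\otimes n}$ can reach fidelity at least $\Lambda_k(n,q,d)$ with $\Phi^d$. If $j\ge0$ is an integer and $m\coloneqq t+2j\le n$, it can also reach fidelity at least
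\begin{equation}\label{eq:erasure}
\left[1-2d\left(\frac{4m}{(q-1)n}\right)^t\right]\Pr[\Bin(m,1/k)\ge t+j].
\end{equation}
Both quantities are thus lower bounds on $M_k(n,q,d)$.
\end{proposition}

\begin{proof}
\emph{Simulating the channel.} We use the standard teleportation simulation of a covariant channel (see~\cite{WTB17}). The representation $\pi(U)=U^{\otimes k}$ on the symmetric subspace is irreducible, and $\mathcal C(\pi(U)X\pi(U)^\dagger)=U\mathcal C(X)U^\dagger$. Let $N$ be the dimension of this subspace, and put $\Phi_U=(\pi(U)\otimes I)\Phi^N(\pi(U)\otimes I)^\dagger$. The Haar average of $\Phi_U$ is $I/N^2$. By Carath\'eodory's theorem, some finite family $\{N^2w_g\Phi_{U_g}\}_g$ with $w_g\ge0$ is a measurement. Alice applies it to an input $X$ and her half of $\chi$. Outcome $g$ leaves Bob with $w_g\,\mathcal C(\pi(U_g)^\dagger X\pi(U_g))$, and he applies $U_g$. Each copy of $\chi$ thus simulates one use of $\mathcal C$ exactly.

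\emph{First code.} Put $|\hat0\rangle=|0\rangle^{\otimes k}$. For $1\le a\le q-1$, let $|\hat a\rangle$ be the normalized uniform superposition of the $k$ strings that contain one $a$ and are otherwise zero. For a string $s$, put $|\hat s\rangle=\bigotimes_i|\hat s_i\rangle$.

Take a set $\mathcal S$ attaining~\eqref{eq:Lambda}, label its members by distinct key values, and let $Z=\sum_{s\in\mathcal S}k^{-|s|}$. Alice sends the second half of
\[
Z^{-1/2}\sum_{s\in\mathcal S}k^{-|s|/2}|s\rangle_K|\hat s\rangle
\]
through $\mathcal C^{\otimes n}$. The component in which every discarded factor is $|0\rangle$ equals $Z^{-1/2}\sum_{s\in\mathcal S}k^{-|s|}|s\rangle|s\rangle$. Bob uses a channel one of whose Kraus operators sends each $|s\rangle$, $s\in\mathcal S$, to its key value. This component alone contributes $Z/d=\Lambda_k(n,q,d)$ to the fidelity.

\emph{Second code.} Form $m$ blocks of $\lfloor n/m\rfloor$ channel uses. In a block, the inputs with $|s|=1$ satisfy
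\[
|\hat s\rangle=\sqrt{1/k}\,|s\rangle_B|0\rangle_E+\sqrt{1-1/k}\,|0\rangle_B|e_s\rangle_E.
\]
Here $E$ consists of the discarded factors, and the $|e_s\rangle$ are orthonormal and orthogonal to $|0\rangle_E$. On the span of these inputs, the block is an erasure channel of dimension $(q-1)\lfloor n/m\rfloor$ that transmits with probability $1/k$. Let $2^\ell$ be the largest power of two not exceeding this dimension, so that $2^\ell\ge(q-1)n/(4m)$. We may assume $2d<2^{\ell t}$, since otherwise~\eqref{eq:erasure} is not positive. Put $b=\lceil\log_2d\rceil\le\ell m$.

Alice sends halves of $\ell$ Bell pairs through each block, and Bob replaces erased blocks by maximally mixed states. They now share $\ell m$ Bell pairs with a random Pauli error on the erased qubits. They apply hashing~\cite{BDSW96}. Alice announces a uniformly random Clifford unitary, Bob applies it, and Alice applies its complex conjugate. Both measure their last $\ell m-b$ qubits in the computational basis, and Alice announces her results.

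The difference of their results is a syndrome of the error. A random Clifford unitary maps a nonidentity Pauli operator to a uniformly random one, so two distinct errors have the same syndrome with probability at most $2^{b-\ell m}$. If at least $t+j$ blocks arrive, there are at most $4^{\ell j}$ candidate errors. Bob then identifies and corrects the error, except with probability at most
\[
4^{\ell j}\,2^{b-\ell m}=2^{b-\ell t}\le2d\,2^{-\ell t}.
\]
On success they hold $b$ Bell pairs, with which Alice teleports half of $\Phi^d$. This proves~\eqref{eq:erasure}.

The last assertion holds because $\Phi^d$ is a privacy test with trivial shields.
\end{proof}

\subsection{The maximum passing probability}

\begin{theorem}\label{thm:exact}
Let $k,q\ge2$.
\begin{enumerate}
\item If $n\le k+1$, then for every $d$,
\begin{equation}\label{eq:exact}
M_k(n,q,d)=\Lambda_k(n,q,d).
\end{equation}
For arbitrary $n$, the equality holds if $d\le1+n(q-1)$ or $d\ge q^n$.
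\item For every $n\ge k+2$, there are $q$ and $d$ with $M_k(n,q,d)>\Lambda_k(n,q,d)$.
\item For every $n$ and every $d\le\sum_{j<k}\binom nj(q+1)^j$,
\[
\Lambda_k(n,q,d)\le M_k(n,q,d)\le\Lambda_k(n,q+2,d).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:codes} gives $M_k\ge\Lambda_k$. There are $\binom nj(q-1)^j$ strings of weight $j$, and the maximum in~\eqref{eq:Lambda} takes the lightest strings. If $d\le q^n$, choose $t\in[n]$ with
\[
\sum_{j<t}\binom nj(q-1)^j\le d\le\sum_{j\le t}\binom nj(q-1)^j.
\]
Then
\begin{equation}\label{eq:Lambda-t}
\Lambda_k(n,q,d)=k^{-t}+\frac1d\sum_{j<t}(k^{-j}-k^{-t})\binom nj(q-1)^j.
\end{equation}
For $n\le k+1$, this matches~\eqref{eq:U2}. For $d\le1+n(q-1)$, we can take $t=1$, and it matches~\eqref{eq:U1}. For $d\ge q^n$, all strings are taken, and $\Lambda_k$ matches~\eqref{eq:U4}. This proves the first statement.

For the third, apply~\eqref{eq:Lambda-t} with $q+2$ in place of $q$. The assumption on $d$ allows $t\le k-1$, and the resulting expression is the right side of~\eqref{eq:U1}.

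For the second, let $q\to\infty$ with $d=\lfloor q^{k-1/2}\rfloor$. For large $q$, equation~\eqref{eq:Lambda-t} holds with $t=k$, and $\Lambda_k\to k^{-k}$. With $t=k$ and $j=1$, however,~\eqref{eq:erasure} tends to
\[
\Pr[\Bin(k+2,1/k)\ge k+1]=k^{-k}\,\frac{k^2+k-1}{k^2}>k^{-k}.\qedhere
\]
\end{proof}

We next keep the local dimension fixed and let the number of copies grow.

\begin{theorem}\label{thm:many}
Fix $k,q\ge2$.
\begin{enumerate}
\item Fix $t$, and suppose that $d_n/n^{t-1}\to\infty$ and $d_n/n^t\to0$. If $t\le k-1$, then
\begin{equation}\label{eq:stair}
\lim_{n\to\infty}M_k(n,q,d_n)=k^{-t}.
\end{equation}
If $t\ge k\ge3$, every limit point of $M_k(n,q,d_n)$ lies between $\frac3{32}\mu$ and $16\mu$, where $\mu=(k-1)^{-t}\sqrt{k/t}$. If $k=2$, the limit is $1/2$ for every $t$.
\item Let $k\ge3$, and put $\lambda=\log_2(n/\log_2d)$ and $\tau=(\log_2d)/\lambda$. As $\min\{\lambda,\tau\}\to\infty$,
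\begin{equation}\label{eq:exponent}
-\log_2M_k(n,q,d)=(1+o(1))\,\tau\log_2(k-1).
\end{equation}
In particular, the lower and upper limits of $-\frac1n\log_2M_k(n,q,\lceil2^{nR}\rceil)$ as $n\to\infty$ are both
\[
(1+o(1))\,\frac{R\log_2(k-1)}{\log_2(1/R)}\qquad\text{as }R\to0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In the first statement, the terms containing $1/d_n$ in~\eqref{eq:U1} and~\eqref{eq:U3} are $O(n^{t-1}/d_n)$ and vanish. For fixed $j$, the bracket in~\eqref{eq:erasure} tends to one. Taking $j=0$ proves~\eqref{eq:stair}. For $k=2$, the upper bound $1/2$ follows from~\eqref{eq:U1} with $t=1$, and the lower bound follows because $\Pr[\Bin(t+2j,1/2)\ge t+j]\to1/2$ as $j\to\infty$.

Let $t\ge k\ge3$. The upper bound $16\mu$ follows from~\eqref{eq:U3}. For the lower bound, take $j=\lfloor t/(k-2)\rfloor$ and $m=t+2j\le3t$, and let $X\sim\Bin(m,1/k)$. Since $kj+1\le m+1\le kj+k-2$, the integer $j=\lfloor(m+1)/k\rfloor$ is a mode of $X$. The variance of $X$ is at most $3t/k$. By Chebyshev's inequality, a set of at most $1+4\sqrt{3t/k}\le8\sqrt{t/k}$ integers has probability at least $3/4$. Hence
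\begin{equation}\label{eq:mode}
\Pr[X\ge t+j]\ge\Pr[X=t+j]=\frac{\Pr[X=j]}{(k-1)^t}\ge\frac3{32}\,\frac{\sqrt{k/t}}{(k-1)^t}.
\end{equation}
This completes the first statement.

For the second, note that $d=2^{\lambda\tau}$ and $n=\tau\lambda2^\lambda$. Fix $\eta\in(0,1/2)$, and let $\lambda$ and $\tau$ be sufficiently large in terms of $\eta$, $k$, and $q$.

First take $t=\lceil(1-\eta)\tau\rceil$, so that $\tau/2\le t\le(1-\eta/2)\tau\le n$. Using $\sum_{j\le t}\binom nj\le(en/t)^t$, we obtain
\[
(k-1)^t\sum_{j<t}\binom nj\left(\frac{q+1}k\right)^j\le\left(2ek(q+1)\lambda2^\lambda\right)^{(1-\eta/2)\tau}\le d.
\]
So~\eqref{eq:U3} gives $M_k\le3(k-1)^{-t}$.

Next take $t=\lceil(1+\eta)\tau\rceil\le2\tau$, with $j$ and $m$ as in~\eqref{eq:mode}. Then $n/(4m)\ge\lambda2^\lambda/24\ge2^\lambda$, and the bracket in~\eqref{eq:erasure} is at least $1-2^{1-\eta\lambda\tau}\ge1/2$. Thus $M_k\ge\frac3{64}\sqrt{k/t}\,(k-1)^{-t}$.

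Since $\eta$ is arbitrary,~\eqref{eq:exponent} follows. For $d=\lceil2^{nR}\rceil$ and $n\to\infty$, we have $\lambda\to\log_2(1/R)$ and $\tau/n\to R/\log_2(1/R)$, which gives the last assertion.
\end{proof}

\section{Privacy tests for joinable states}\label{sec:join}

Consider a finite graph in which every vertex holds a $d$-dimensional key and a shield. States assigned to its edges are \emph{joinable} if they are marginals of one global state. The proof below replaces amplitudes by their norms, a device familiar from Perron--Frobenius theory. The case of a star without shields is known from asymmetric cloning~\cite{KKR09,NPR23}.

\begin{theorem}\label{thm:join}
For each edge $e$, let $\Pi_e$ be a privacy test on its endpoints. For every global state $\omega$, there is a pure state $|\phi\rangle$ of the keys alone such that
\begin{equation}
\Tr[\Pi_e\omega]\le\langle\phi|\Phi^d_e|\phi\rangle\qquad\text{for every edge }e.
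\end{equation}
If the graph is a star with edges $1,\ldots,k$ and weights $w_i\ge0$, then the maximum of $\sum_iw_i\Tr[\Pi_i\omega]$ over states and tests is the largest eigenvalue of the matrix $H$ with $H_{ii}=w_i$ and $H_{ij}=\sqrt{w_iw_j}/d$ for $i\ne j$.
\end{theorem}

\begin{proof}
Write a purification of $\omega$ as $\sum_s|s\rangle|\psi_s\rangle$, where $s$ lists all key values and $|\psi_s\rangle$ is a vector on the shields and the purifying system. Put $|\phi\rangle=\sum_s\|\psi_s\|\,|s\rangle$, which is a unit vector. Fix an edge $e$ with twisting unitaries $U^a_e$, and let $c$ list the key values away from $e$. The triangle inequality gives
\[
\Tr[\Pi_e\omega]=\frac1d\sum_c\Big\|\sum_a(U_e^a)^\dagger\psi_{(a,a,c)}\Big\|^2\le\frac1d\sum_c\Big(\sum_a\|\psi_{(a,a,c)}\|\Big)^2=\langle\phi|\Phi^d_e|\phi\rangle.
\]

For the star, $\|\sum_iw_i\Pi_i\|$ equals the norm of the block matrix $[\sqrt{w_iw_j}\,\Pi_i\Pi_j]_{i,j}$. By~\eqref{eq:disjoint}, block $(i,j)$ has norm at most $H_{ij}$, so this norm is at most $\|H\|$. Conversely, take trivial shields, and let $|u_i\rangle$ be $|\Phi^d\rangle$ on edge $i$ with all other keys in the state $|0\rangle$. Then $\langle u_i|u_j\rangle=1/d$ for $i\ne j$, and $\Phi^d_i\ge|u_i\rangle\langle u_i|$. Hence $\|\sum_iw_i\Phi_i^d\|\ge\|\sum_iw_i|u_i\rangle\langle u_i|\|=\|H\|$.
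\end{proof}

Since each $\Phi^d_e$ is itself a privacy test, a list of target probabilities can be met or exceeded with privacy tests if and only if it can be met or exceeded with tests for $\Phi^d$.

\section{Limits on one-way secret-key distillation}\label{sec:key}

We now apply Theorem~\ref{thm:upper} to states that need not be extendible, using the hypothesis-testing argument of~\cite{WTB17,KDWW21,SHPW25}.

\begin{corollary}\label{cor:key}
Let $\rho$ and $\omega$ be states on $AB_{[n]}$ with $|B_i|\le q$, where $\omega$ is sitewise $k$-extendible. Let $\varepsilon\in[0,1)$, and suppose that $D_H^\varepsilon(\rho\Vert\omega)\le h<\infty$. If $t\le k-1$ and $h<t\log_2k$, then
\begin{equation}\label{eq:key1}
K^{\varepsilon,\to}(\rho)\le\log_2\sum_{j<t}(k^{-j}-k^{-t})\binom nj(q+1)^j-\log_2\!\left(2^{-h}-k^{-t}\right).
\end{equation}
If $k\ge3$, then with $t=\lceil(h+\log_23)/\log_2(k-1)\rceil$,
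\begin{equation}\label{eq:key2}
K^{\varepsilon,\to}(\rho)\le h+\log_23+\log_2\sum_{j<t}\binom nj\left(\frac{q+1}k\right)^j.
\end{equation}
\end{corollary}

\begin{proof}
Suppose that $\mathcal L$ distills a key with $d$ values and error $\varepsilon$, and let $\Pi$ be the associated test. Then $\Tr[\mathcal L^\dagger(\Pi)\rho]\ge1-\varepsilon$, and so $2^{-h}\le\Tr[\Pi\mathcal L(\omega)]$. Applying~\eqref{eq:U1} and solving for $d$ gives~\eqref{eq:key1}. The choice of $t$ in~\eqref{eq:key2} makes the first term of~\eqref{eq:U3} at most $2^{-h}/2$. The second term is then at least $2^{-h}/2$, which is~\eqref{eq:key2}.
\end{proof}

For $t=1$, the expression in~\eqref{eq:key1} is that of~\cite[Theorem~2]{SHPW25}, where $\omega$ may be any $k$-extendible state. The bound~\eqref{eq:key2} has no upper restriction on $h$, so it also limits asymptotic rates. Let $D$ be the quantum relative entropy and $h_2$ the binary entropy, both in bits.

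\begin{corollary}\label{cor:rate}
Let $k\ge3$, let $\rho_{AB}$ be a state with $|B|\le q$, and let $\sigma_{AB}$ be $k$-extendible. Suppose that
\[
x\coloneqq\frac{D(\rho\Vert\sigma)}{\log_2(k-1)}\le\frac{q+1}{k+q+1}.
\]
Then, for every $\varepsilon\in(0,1)$,
\begin{equation}
\limsup_{n\to\infty}\frac1nK^{\varepsilon,\to}(\rho^{\otimes n})\le h_2(x)+x\log_2(q+1).
\end{equation}
\end{corollary}

\begin{proof}
Apply~\eqref{eq:key2} with $h=D_H^\varepsilon(\rho^{\otimes n}\Vert\sigma^{\otimes n})$. The quantum Stein lemma~\cite{HP91,ON00} states that $h/n\to D(\rho\Vert\sigma)$, so $t/n\to x$. Put $y=(q+1)/k$ and $\nu(\xi)=h_2(\xi)+\xi\log_2y$. Then $\binom njy^j\le2^{n\nu(j/n)}$. The function $\nu$ is continuous, and it increases on $[0,y/(1+y)]$, which contains $x$. The upper limit is therefore at most $x\log_2(k-1)+\nu(x)\le h_2(x)+x\log_2(q+1)$.
\end{proof}

\section{Limits on forward-assisted private capacity}\label{sec:channel}

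Let $P^{\varepsilon,\to}(\mathcal N)$ be the one-shot, forward-assisted private capacity as defined in~\cite[Section~5]{SHPW25}. We need only the inequality
\begin{equation}\label{eq:reduction}
P^{\varepsilon,\to}(\mathcal N)\le\sup_\rho K^{\varepsilon,\to}((\id\otimes\mathcal N)(\rho))
\end{equation}
from that section. A divergence between channels is the supremum of the divergence between their outputs, over common inputs with a reference system.

\begin{corollary}\label{cor:channel}
Let $\mathcal N$ and $\mathcal M$ be channels with the same input system and the same output system, of dimension at most $q$. Suppose that $\mathcal M$ is $k$-extendible and that $D_H^\varepsilon(\mathcal N^{\otimes n}\Vert\mathcal M^{\otimes n})\le h<\infty$. Then the right sides of~\eqref{eq:key1} and~\eqref{eq:key2} bound $P^{\varepsilon,\to}(\mathcal N^{\otimes n})$, under the same conditions on $k$, $t$, and $h$.
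\end{corollary}

\begin{proof}
For every input, the output of $\mathcal M^{\otimes n}$ is sitewise $k$-extendible. Apply Corollary~\ref{cor:key} to the two outputs, and then use~\eqref{eq:reduction}.
\end{proof}

\section{Numerical examples}\label{sec:examples}

Take $k=3$ and $q=2$. For $n=4$ states, Theorem~\ref{thm:exact} gives the following values.
\begin{center}
\begin{tabular}{l|ccc}
 & $d=4$ & $d=8$ & $d=16$\\\hline
Bound~\eqref{eq:source} & $1/2$ & $5/12$ & $3/8$\\
Exact maximum & $1/2$ & $1/3$ & $16/81$
\end{tabular}
\end{center}
For $n=10^6$ states and a $256$-bit key, the bound~\eqref{eq:source} exceeds $1/3$. In contrast,~\eqref{eq:U3} with $t=14$ gives
\[
M_3(10^6,2,2^{256})\le\frac32\,2^{-14}+\frac32\,2^{-256}\sum_{j\le13}\binom{10^6}j<10^{-4}.
\]

\section{Conclusion}

\subsection{Summary}

The bound of~\cite{SHPW25} is the one-copy case of a formula that is exact, in all dimensions, for up to $k+1$ copies. For many copies of bounded receiver dimension and $k\ge3$, its limiting value $1/k$ is the first in a sequence of steps. We found the first $k-1$ steps exactly, the others up to a universal factor, and the decay exponent to leading order at small rates. All the matching protocols use copies of the single state $\chi$ and need no shield. Shields also give no advantage for joinable states.

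\subsection{Future directions}

We have not determined $M_k(n,q,d)$ for all parameters. One open question is whether~\eqref{eq:exact} holds for every $n$ when $d\le\sum_{j<k}\binom nj(q-1)^j$. Another is whether the limit in the first part of Theorem~\ref{thm:many} equals $\max_j\Pr[\Bin(t+2j,1/k)\ge t+j]$ when $t\ge k\ge3$. Our codes achieve this value, and a matching converse would be a quantum counterpart of the Ahlswede--Khachatrian theorem~\cite{AK98}.

\appendix

\section{Proof of inequality~\eqref{eq:spectral}}\label{app:spectral}

The inequality is linear in the nonnegative numbers $a_m$, so it suffices to check it for $G=z^m$ with $0\le m\le n$. For $m=0$, both sides equal one.

Let $m\ge1$. Then $a_0=0$ and $G_j=\binom mj(-k)^j(1-k)^{-m}$. The right side of~\eqref{eq:spectral}, multiplied by $k^t$, is
\[
1+(1-k)^{-m}\sum_{j<t}(-1)^j\binom mj(k^t-k^j).
\]
Substitute $k^t-k^j=(k-1)\sum_{i=j}^{t-1}k^i$ and use~\eqref{eq:alt}. With $u=m-1$, the expression becomes $1-s_u$, where
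\begin{equation}\label{eq:su}
s_u=(1-k)^{-u}\sum_{i<t}\binom ui(-k)^i.
\end{equation}
We must show that $s_u\le1$ for $0\le u\le n-1$.

The binomial theorem gives $s_u=1$ for $u<t$, and $s_t=1-(k/(k-1))^t\le1$. This covers all cases if $t\ge n-1$. If $t=1$, then $s_u=(1-k)^{-u}\le1$. So assume that $2\le t\le k-1$ and $u>t$.

For $u=t+1$, the binomial theorem gives
\[
s_{t+1}=1-\frac{k^t(k-t-1)}{(k-1)^{t+1}}\le1.
\]

For $u\ge t+2$, the moduli of successive terms in~\eqref{eq:su} have ratio $k(u-i+1)/i>1$, for $1\le i\le t-1$. The alternating sum therefore has the sign of its last term, and its modulus is at most that of the last term. In particular, $s_{t+2}\le0$, and
\[
|s_u|\le b_u\coloneqq\binom u{t-1}\frac{k^{t-1}}{(k-1)^u}.
\]
Since $k-1\ge t\ge2$,
\[
b_{t+3}\le\left(1+\frac1t\right)^{t-1}\binom{t+3}4t^{-4}\le\frac{5e}{16}<1.
\]
For $u\ge t+3$,
\[
\frac{b_{u+1}}{b_u}=\frac{u+1}{(u-t+2)(k-1)}\le\frac{t+4}{5t}\le1.
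\]
Hence $s_u\le1$ for every $u\ge t+3$ as well.\qed

\section{Proof of inequality~\eqref{eq:contour}}\label{app:contour}

Put $r=1/(k-1)\le1/2$, $g(z)=\sum_ma_mz^m$, and $\beta(z)=(z+r)/(1+rz)$. The function $\beta$ has modulus one on the unit circle, and $\beta(0)=r$. Consider
\begin{equation}\label{eq:integral}
\mathcal I\coloneqq\frac1{2\pi i}\oint_{|z|=1}g(z)(1-z^2)\left(\frac r{\beta(z)}\right)^t\frac{dz}z.
\end{equation}
The only possible poles inside the circle are $0$ and $-r$. Thus $\mathcal I=a_0+\mathcal R$, where $\mathcal R$ is the residue at $-r$, and $a_0\le|\mathcal I|+|\mathcal R|$.

\paragraph{The residue.} Substitute $z=r(k\theta-1)$. Since $rk=1+r$, we have $\beta=\theta/(1-r+r\theta)$ and $dz/z=-k\,d\theta/(1-k\theta)$. Hence $-\mathcal R$ is the coefficient of $\theta^{t-1}$ in $G(\theta)Y(\theta)/(1-k\theta)$, where
\[
Y(\theta)=k\,r^t(1-r+r\theta)^t\left(1-r^2(1-k\theta)^2\right).
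\]
The norm $\|\sum_iy_i\theta^i\|_*\coloneqq\sum_i|y_i|k^{-i}$ is submultiplicative. Since $r(1-r+r/k)=1/k$,
\[
\|Y\|_*\le k^{1-t}(1+2r^2)\le\tfrac32k^{1-t}.
\]
The coefficient of $\theta^l$ in $Y/(1-k\theta)$ has modulus at most $k^l\|Y\|_*$. Taking $l=t-1-j$ gives
\begin{equation}\label{eq:residue}
|\mathcal R|\le\frac32\sum_{j<t}k^{-j}|G_j|.
\end{equation}

\paragraph{The integral.} Write $z=e^{i\varphi}$ and $\beta(z)=e^{i\gamma(\varphi)}$, with $\gamma$ real and smooth. Since $1-z^2=-2iz\sin\varphi$, we have $|\mathcal I|\le r^t\sum_ma_m|\kappa_m|$, where
\[
\kappa_m=\frac1\pi\int_{-\pi}^\pi\sin\varphi\;e^{i\Psi(\varphi)}\,d\varphi,\qquad\Psi(\varphi)=(m+1)\varphi-t\gamma(\varphi).
\]
Clearly $|\kappa_m|\le4/\pi<3/2$.

For a second bound, note that $\gamma'(\varphi)=(1-r^2)/(1+2r\cos\varphi+r^2)$, and so
\[
|\gamma''(\varphi)|\ge\frac{2r(1-r^2)}{(1+r)^4}|\sin\varphi|=\frac{2(k-1)(k-2)}{k^3}|\sin\varphi|\ge\frac4{9k}|\sin\varphi|.
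\]
Van der Corput's lemma~\cite[Chapter~VIII, Proposition~2]{Ste93} states that $|\int e^{i\Psi}|\le8\delta^{-1/2}$ over any interval on which a smooth real function $\Psi$ satisfies $|\Psi''|\ge\delta>0$. For $0<s<1$, the set $J_s=\{\varphi\in[0,\pi]:\sin\varphi\ge s\}$ is an interval on which $|\Psi''|\ge4ts/(9k)$. Therefore
\[
\left|\int_0^\pi\sin\varphi\;e^{i\Psi}d\varphi\right|=\left|\int_0^1\!\int_{J_s}e^{i\Psi}d\varphi\,ds\right|\le\int_0^112\sqrt{\frac k{ts}}\,ds=24\sqrt{\frac kt}.
\]
The same bound holds on $[-\pi,0]$, so $|\kappa_m|\le\frac{48}\pi\sqrt{k/t}\le16\sqrt{k/t}$. The two bounds on $\kappa_m$, together with~\eqref{eq:residue}, prove~\eqref{eq:contour}.\qed

\end{document}
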